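# Bandwidth Allocation with Preemption: Beyond One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line allocation of bandwidth on a single link, where calls in service may be preempted and the goal is to maximize the throughput of completed calls. Bar-Noy, Canetti, Kutten, Mansour and Schieber gave a $(\frac12-\delta)$-competitive algorithm for calls that use at most a fraction $\delta$ of the capacity. We show that $\frac12$ is not the limit: for $\delta\le10^{-52}$ there is a deterministic $(\frac12+10^{-8})$-competitive algorithm, with no restriction on the durations.

We first pass $\frac12$ with an algorithm that may serve fractions of calls. We then show that *every* such algorithm can be simulated deterministically with whole calls, keeping a fraction $1-30\delta^{1/5}$ of its throughput. It follows that the optimal deterministic and randomized ratios have the same limit as $\delta\to0$. We also obtain a randomized ratio above $\frac12$ for preemptive real-time scheduling of length-weighted intervals on one machine.

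## 1 Introduction

A network that guarantees bandwidth has to decide on each request for a connection (a **call**) when the request arrives. Preemption lets it correct a poor decision, at the price of losing the work invested in the aborted call. We ask how much of the best off-line throughput can be secured in this way when each call is small relative to the link.

Bar-Noy, Canetti, Kutten, Mansour and Schieber [BCK+95] studied this question for calls that use at most a fraction $\delta$ of the capacity. Their "left-right" algorithm divides the link equally between the oldest calls and the calls that end last, and is $(\frac12-\delta)$-competitive. Their "effective time" algorithm is $\frac{1-\delta}{4}$-competitive. The value $\frac12$ is a natural barrier. These algorithms are compared with the *cover* of the requests (the requested bandwidth, truncated at the capacity and summed over time), and no algorithm can guarantee more than half of the cover.

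We give a deterministic algorithm that is $(\frac12+10^{-8})$-competitive for $\delta\le10^{-52}$. It has two parts. The first is a *fractional* algorithm, which may serve and preempt parts of calls, and whose ratio exceeds $\frac12$. The second is a deterministic on-line rounding procedure. Given $\delta$, it keeps a fraction $1-30\delta^{1/5}$ of the throughput of any fractional algorithm, on every request sequence. This loss does not depend on the durations or on the number of calls. Consequently, randomization can improve the optimal ratio by only $O(\delta^{1/5})$.

Our constants are very small and we have not optimized them. Their role is to show that $\frac12$ is not the optimal ratio. We do not determine that ratio, and we do not improve the bounds of [BCK+95] for moderate $\delta$ or for their line model.

When all bandwidths are equal, the problem is preemptive interval scheduling with weight equal to length. On one machine the optimal deterministic ratio is $\frac14$ [Woe94]. Fung, Poon and Zheng [FPZ14] gave a randomized $\frac12$-competitive algorithm, and Epstein and Levin [EL10] showed that no randomized algorithm does better than $1/(1+\ln2)\approx0.591$. These results hold for the wider class of C-benevolent weights, and they are the bounds reported in the recent account [BHM26]. For an even number of machines, Yu and Jacobson [YJ18] obtained ratio $\frac12$ deterministically for that class. We know of no earlier ratio above $\frac12$ for length weights. We obtain one with randomization on one machine, and deterministically on sufficiently many machines.

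Several of our ingredients come from earlier work. Keeping one call for the present and one for the future is the idea of [BCK+95], and our phases are close to the slots of [FPZ14]. Preferring calls that end early is the optimal rule for unweighted intervals [FN95]. Our way of spreading this preference over the second half of a phase was suggested by the $1+\ln 2$ bound of [EL10]. The rounding uses congestion prices, in the spirit of [AAP93], and measures them with leaky buckets [Tur86].

## 2 The single link model

The link has capacity $1$. A call $c$ has bandwidth $0<b_c\le1$, arrival time $t_c$, duration $d_c>0$ and ending time $e_c=t_c+d_c$. It **contains** the points of $I_c=[t_c,e_c)$. It is **running** at time $t$ if it has arrived and $e_c>t$, whether or not it is being served. Times and bandwidths are real numbers, so our algorithms also apply to the discrete model of [BCK+95].

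The calls of a finite sequence are presented one by one, in order of arrival time. Each is served at once or rejected, and a call in service may be preempted. The total bandwidth in service may never exceed $1$. The **throughput** is the sum of $b_cd_c$ over the completed calls, and $\mathrm{OPT}$ is the largest throughput of an off-line schedule. An algorithm is **$\rho$-competitive** if its throughput is at least $\rho\cdot\mathrm{OPT}$ on every sequence. For randomized algorithms we take the expected throughput on a sequence fixed in advance.

Let $B(u)$ be the total bandwidth of the calls containing $u$. Fix an optimal schedule, and let $x(u)$ be the bandwidth it uses at $u$. Then $x(u)\le\min\{1,B(u)\}$ and $\mathrm{OPT}=\int x$.

A **policy** chooses on-line an **amount** $y_c\ge0$ of each call when it arrives. It may decrease this amount at later requests, as long as $c$ is running. Its **load** is the total amount of the running calls. Its throughput is $\sum_c y_cd_c$, taken with the final amounts. Policies can be added and multiplied by nonnegative numbers, and amounts, load and throughput are linear in the policy. A **fractional algorithm** is a policy that always has $y_c\le b_c$ and load at most $1$. Since the load rises only at requests, it is enough to bound it just after each request.

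## 3 Bandwidth allocation on a single link

Our main result is the following.

**Theorem 1** *For every $\delta>0$ there is a deterministic algorithm that is $(\frac12+1.09\cdot10^{-8})(1-30\delta^{1/5})$-competitive on calls of bandwidth at most $\delta$. For $\delta\le10^{-52}$ this ratio exceeds $\frac12+10^{-8}$.*

It follows from Theorem 3 below, which gives a fractional algorithm, and Theorem 8, which rounds it. Subsection 3.1 is informal and is not used in the proofs.

### 3.1 First tries

Call a set of identical calls of total bandwidth $1$ a *batch*, and let $\gamma$ be small. Two batches on $[0,1+\gamma)$ and $[1,2+\gamma)$ have cover more than $2$, but no schedule gains more than $1+\gamma$. The analysis must therefore use the conflicts that the optimum faces.

Now request, at each of many consecutive integer times, a batch of duration $1$ and a batch of duration $1+\gamma$. The short batches fill the link, while the long ones alone yield about half as much. So an algorithm must sometimes prefer a call to a longer one that contains it.

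Finally, capacity that is freed early helps only if we can wait for it. An adversary may send tempting requests just before our calls end. We shall ignore some of these requests. This is affordable because an off-line schedule that serves them must give up calls that are still running, and so leaves a gap in the recent past.

### 3.2 The "voting" algorithm

We describe amounts by letting the points of the time axis vote for calls. A **ballot** at a point $u$ is a ranked list of calls containing $u$, with positive weights $w_c(u)$ of total at most $1$. To **offer** a call with weight $\omega$ is to add it with this weight, and then remove weight from the lowest ranked calls until the total is at most $1$.

A family of ballots, at most one at each point, defines a policy by
$$y_c=\frac1{d_c}\int w_c(u)\,du .$$
Its throughput is the integral over $u$ of the final total weight at $u$. All our families are piecewise constant in $u$, with finitely many pieces.

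The policy $\mathrm{VOTE}(\lambda)$ starts with an empty ballot at every point. It offers each arriving call $c$, with weight $\lambda b_c$, to all ballots in $I_c$. Longer calls rank higher. Here and below, remaining ties are broken by order of arrival. Clearly $y_c\le\lambda b_c$, and the throughput is $\int\min\{1,\lambda B\}$. The next lemma shows that the load is at most $2$. In particular, $\frac12\mathrm{VOTE}(1)$ is a $\frac12$-competitive fractional algorithm.

**Lemma 2** *Consider a family of ballots at time $t$ and a set $C$ of running calls. Suppose that each $c\in C$ was offered with weight $\omega_c$ to all ballots of the family in $I_c$. Suppose also that, since the first call of $C$ arrived, these ballots have changed only through offers, under a fixed ranking that orders $C$ by decreasing duration. Then*
$$\sum_{c\in C}y_c\ \le\ 1+\max_z\sum_{c\in C}z_c\,\frac{e_c-t}{d_c}\ \le\ 2,$$
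*where the maximum is over all $z$ with $0\le z_c\le\omega_c$ and $\sum_c z_c\le1$.*

**Proof:** Let $C(u)$ be the set of calls of $C$ containing $u$. Once a call loses weight in a ballot, no lower ranked call has weight there again. Hence $w_c(u)\le w^*_c(u)$, where $w^*(u)$ takes the weights $\omega_c$ of $C(u)$ in the order of the ranking until their total reaches $1$ or they run out. Among all weights on $C(u)$ that are bounded by $\omega$ and have the same total, $w^*(u)$ minimizes $\sum_c w_c/d_c$.

Form $z^L$ in the same way from all of $C$ in order of arrival, and $z^R$ in order of decreasing ending time. For $u<t$, the set $C(u)$ is a prefix of the first order. So $z^L$ has the same total on $C(u)$ as $w^*(u)$, and
$$\sum_{c\in C(u)}\frac{w_c(u)}{d_c}\le\sum_{c\in C(u)}\frac{z^L_c}{d_c}.$$
For $u\ge t$ the same holds with $z^R$. Integrating over $u$ gives
$$\sum_{c\in C}y_c\le\sum_{c\in C} z^L_c\frac{t-t_c}{d_c}+\sum_{c\in C} z^R_c\frac{e_c-t}{d_c},$$
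and each of the two sums is at most $1$. □

### 3.3 The "early ending" algorithm

**Layers.** The algorithm uses a **layer** for each point of $[0,1)$. Each layer receives some of the calls. Its **reach** $r$ is the latest ending time of a call it has received (initially $-\infty$). When $c$ arrives, order the layers by increasing reach, breaking ties by position, and take the initial segment of measure $\min\{1,10b_c\}$. The layers of this segment with $r<e_c$ **receive** $c$. Every layer sees every request, whether or not it receives it. The layers always fall into finitely many intervals with identical histories.

**Phases.** A layer divides the union $U$ of the calls it receives into **phases**. While time is in its **current** phase $[\tau,\tau')$, its **pending** phase is the possibly empty interval $[\tau',r)$. At time $\tau'$, before any request of that time is handled, a nonempty pending phase becomes current. If a layer with no current phase receives $c$, then $I_c$ is its pending phase, and it becomes current as soon as the request has been handled.

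For a phase $P=[\tau,\tau+\ell)$ write $P(s)=\tau+s\ell$. The second half of $P$ consists of its **window** $[P(0.5),P(0.88))$ and its **tail** $[P(0.88),P(1))$. A phase is **open** when it becomes current, and may later be **closed**.

**Three policies.** Each layer runs three policies, described in Figure 1.

- FAR gains the length of each phase from one call that covers it.
- EARLY keeps ballots on the second half of each phase, and prefers calls that end early.
- PATIENT is $\mathrm{VOTE}(\frac32)$ applied to the calls that the layer does not **skip**.

The ballots of EARLY in the pending phase rank calls by increasing $e_c$. When the phase $P$ becomes current, the ballots in its window change their ranking to increasing $\max\{e_c,P(0.9)\}$, with ties in favor of longer calls. A ballot is **settled** if none of its calls is running.

> Upon the request of a call $c$ at time $t$, do:
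>
> 1. If the layer receives $c$, extend the pending phase to end at $e_c$, and let $\ell'$ be its new length. FAR drops the call it held for this phase, if any, and takes the amount $\ell'/d_c$ of $c$. EARLY discards its ballots in the first half of this phase.
> 2. If there is an open current phase $P$, of length $\ell$, close it if
>
>    (a) $r>P(9)$, or
>
>    (b) $t\ge P(0.9)$ and the unsettled ballots of its window have measure at most $0.02\ell$.
>
>    On closing, EARLY removes all running calls from the ballots of the window.
> 3. EARLY offers $c$, with weight $60b_c$, to its ballots in $I_c$ that lie in the pending phase or in the window of an open current phase.
> 4. If the layer receives $c$, EARLY creates a ballot at each point of the second half of the pending phase that has none. It holds $c$ alone, with weight $1$.
> 5. If there is an open current phase $P$ and $t\ge P(0.9)$, skip $c$. Otherwise pass $c$ to PATIENT.

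Figure 1: One layer of algorithm EE

Set
$$\alpha=\frac1{700},\qquad \beta=\frac{\alpha}{160}=\frac1{112000},\qquad \kappa=1+\alpha+0.4105\,\beta .$$
Let $H$ be the average over the layers of $\mathrm{FAR}+\alpha\,\mathrm{PATIENT}+\beta\,\mathrm{EARLY}$. The "early ending" algorithm is
$$\mathrm{EE}=\Big(\frac12-\frac{\kappa}{20}\Big)\mathrm{VOTE}(1)+\frac1{20}H .$$

**Theorem 3** *EE is a fractional algorithm, and it is $(\frac12+1.09\cdot10^{-8})$-competitive.*

**Proof:** A call $c$ is received by layers of measure at most $10b_c$. So its average amount is at most $10b_c$ in FAR, $\frac32b_c$ in PATIENT, and $60b_c+10b_c$ in EARLY. Its amount in EE is therefore at most $0.45b_c+\frac{10.01}{20}b_c<b_c$.

By Lemma 6 below, $H$ has load at most $2\kappa$. Thus EE has load at most $1$. By Lemma 7, $H$ has throughput at least
$$(1+\alpha+0.435\beta)\mathrm{OPT}=(\kappa+0.0245\beta)\mathrm{OPT}.$$
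Since $\mathrm{VOTE}(1)$ has throughput at least $\mathrm{OPT}$, the ratio of EE is at least $\frac12+0.0245\beta/20>\frac12+1.09\cdot10^{-8}$. □

The two lemmas rest on two claims. Say that a layer **misses** $c$ at $u$ if $c$ contains $u$ and the reach of the layer is still at most $u$ just after $c$ arrives. Let $n(u)$ be the measure of the layers with $u\in U$.

**Claim 4** *For every layer and every point $u$, the calls missed at $u$ have total bandwidth at most $\frac1{10}$. Also, $n(u)\ge\min\{1,10B(u)\}$.*

**Proof:** If the layer misses $c$ at $u$, then it was outside the initial segment chosen for $c$. That segment therefore has measure $10b_c$ and consists of layers of reach at most $u$. They all receive $c$, and their reach passes $u$. This happens at most once to each layer, which proves the first statement.

If some layer has $u\notin U$, then it misses at $u$ every call containing $u$. The segments chosen for these calls are disjoint, and all their layers have $u\in U$. Hence $n(u)\ge10B(u)$. □

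**Claim 5** *Let $P$ be a phase that has become current.*

*(i) All calls on the ballots of EARLY in $P$ end by $P(1)$.*

*(ii) Suppose that $P$ is current and open at a time $t\ge P(0.9)$, and that the ballot at a point $u$ of its window is unsettled. Then the calls that contain $u$ and end by $t$ have total bandwidth at most $\frac7{60}$.*

**Proof:** Let $\theta\ge P(0.9)$. Both rankings put the calls that end by $\theta$ ahead of all others. A ballot has total weight $1$ until its phase is closed, and gets no offers afterwards. So a ballot that at some moment holds only calls ending by $\theta$ does so from then on. For (i), take $\theta=P(1)$ and the moment at which the ballot is created.

For (ii), take $\theta=t$. The ballot has never held only calls ending by $t$. So the call that created it does not end by $t$, and no call ending by $t$ has ever lost weight in it. All calls containing $u$ that arrived after its creation were offered to it. Those among them that end by $t$ therefore have total bandwidth at most $\frac1{60}$.

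The midpoint of a pending phase only moves to the right, so the ballot was created when the reach first passed $u$. The calls containing $u$ that arrived earlier were thus missed at $u$. By Claim 4 they add at most $\frac1{10}$. □

**Lemma 6** *In every layer, the load of $\mathrm{FAR}+\alpha\,\mathrm{PATIENT}+\beta\,\mathrm{EARLY}$ is at most $2+2\alpha+0.821\beta=2\kappa$.*

**Proof:** Consider the state just after a request at time $t$. PATIENT has load at most $2$ by Lemma 2. Past phases contribute no load to FAR, and by Claim 5(i) none to EARLY. So we may assume that there is a current phase, and scale time so that it is $[0,1)$. Let $g$ be the length of the pending phase. FAR holds at most two running calls, each in an amount of at most $1$.

A call on the ballot at a point $u$ of the pending phase has duration more than $u-1$. A call on a ballot at a point $u$ of the tail arrived by time $0$, so it has duration more than $u$. Together these ballots give EARLY a load of at most
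$$\ln2+\ln\frac1{0.88}<0.821 .$$
It remains to pay for the load of the window. There are three cases.

Case 1: The phase is closed. Then the window has no load.

Case 2: The phase is open and $t<0.99$. Calls longer than $0.02$ give the window a load of at most $0.38/0.02=19$. The other calls that meet the window arrive during the phase and end by $0.9$, so they are ranked by duration. By Lemma 2 they add at most $2$. Since the phase is open, $g\le8$. So the amount that FAR holds for the pending phase is at most $g/(g+0.01)\le1-\frac1{801}$. This saving suffices, as $21\beta<\frac1{801}$.

Case 3: The phase is open and $t\ge0.99$. A running call on the ballot at a point $u$ of the window has duration more than $0.99-u$. So the window has load at most $\ln\frac{0.49}{0.11}<1.5$.

All calls that arrived from time $0.9$ on were skipped, and $r\le9$. Hence a running call of PATIENT with $e_c\le r$ satisfies
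$$\frac{e_c-t}{d_c}\le1-\frac{0.99-0.9}{9-0.9}=\frac{89}{90}.$$
The calls with $e_c>r$ were missed at the point $r$, so their weights $\frac32b_c$ sum to at most $0.15$. By Lemma 2, the load of PATIENT is at most
$$1+\frac{89}{90}+\frac{0.15}{90}=2-\frac{17}{1800}.$$
This saving suffices, as $1.5\beta=\frac{3}{320}\alpha<\frac{17}{1800}\alpha$. □

**Lemma 7** *The throughput of $H$ is at least $(1+\alpha+0.435\beta)\mathrm{OPT}$.*

**Proof:** Let $\Delta=\int(n-x)$, which is nonnegative by Claim 4. We bound the average throughput of each policy.

*FAR.* In each layer it gains $|U|$. Its average is $\int n=\mathrm{OPT}+\Delta$.

*EARLY.* In a phase of length $\ell$ it gains $0.5\ell$, less what is removed on closing. This loss is at most $0.02\ell$ under rule (b), and at most $0.38\ell$ under rule (a). A phase closed by rule (a) is followed by one more than $8$ times as long, so these phases have total length at most $|U|/8$. EARLY therefore gains at least $(0.48-0.36/8)|U|=0.435|U|$. Its average is at least $0.435\,\mathrm{OPT}$.

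*PATIENT.* Fix a layer, and call the calls of the optimal schedule *optimal*. For a phase $P$ of length $\ell$, put
$$D_P=\frac{50}{\ell}\int_P(1-x).$$
Let $\sigma_P(v)$ be the bandwidth of the optimal calls that are skipped during $P$ and contain $v$. We first show that
$$\sigma_P(v)\le\tfrac7{60}+D_P. \tag{1}$$

Assume $\sigma_P(v)>0$, and let $t$ be the time of the last skip in $P$. The calls counted by $\sigma_P(v)$ arrive in $[P(0.9),t]$, and they all contain $v'=\min\{v,t\}$. Let $u$ be a point of the window whose ballot is unsettled at that last skip. By Claim 5(ii), optimal calls of total bandwidth at least $x(u)-\frac7{60}$ contain both $u$ and $t$. These calls contain $v'$ too. They arrived before $P(0.9)$, so they are not counted by $\sigma_P(v)$. Feasibility at $v'$ now gives
$$\sigma_P(v)\le\tfrac7{60}+1-x(u).$$
Since $P$ was still open, such points $u$ have measure more than $\ell/50$. Averaging over them proves (1).

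Next, let $\sigma(v)$ be the bandwidth of all skipped optimal calls containing $v$. Those missed at $v$ contribute at most $\frac1{10}$. Suppose that such a call is skipped during $P$ and is not missed at $v$. Just after its arrival we have $P(0.9)\le v<r\le P(9)$. In particular, $v$ lies in $P$ or in the phase that follows $P$. For a given $v$ this leaves at most two phases $P$. So by (1),
$$\sigma(v)\le\tfrac1{10}+2\cdot\tfrac7{60}+D(v)=\tfrac13+D(v),\qquad\text{where}\quad D(v)=\sum_{P:\ P(0.9)\le v<P(9)}D_P .$$
Note that $\int D=8.1\cdot50\int_U(1-x)=405\int_U(1-x)$.

The final weight of the ballot of PATIENT at $v$ is at least $\min\{1,\frac32(x(v)-\sigma(v))\}$. Write $a^+=\max\{a,0\}$. Since $\sigma\le x\le1$, this weight is at least
$$\tfrac32\big(x-\tfrac13\big)^+-\tfrac32D\ =\ x-\min\Big\{x,\frac{1-x}2\Big\}-\tfrac32D .$$
Claim 4 gives $n\ge\min\{1,10x\}$. Treating the cases $n=1$ and $n\ge10x$ separately, we get
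$$\min\Big\{x,\frac{1-x}2\Big\}\le n-x\qquad\text{and}\qquad n(1-x)\le\tfrac{10}9(n-x).$$
The average of $\int_U(1-x)$ over the layers is $\int n(1-x)$. So the average throughput of PATIENT is at least
$$\mathrm{OPT}-\Delta-\tfrac32\cdot405\cdot\tfrac{10}9\,\Delta=\mathrm{OPT}-676\Delta .$$

Add the three bounds with coefficients $1$, $\beta$ and $\alpha$, respectively. The coefficient of $\Delta$ is $1-676\alpha>0$, and the lemma follows. □

## 4 From fractions to whole calls

We now simulate an arbitrary fractional algorithm $F$ with whole calls. The natural plan is to group similar calls and round down the amount of each group. This loses up to $\delta$ per group, and since durations are unrestricted, arbitrarily many groups may be running at once.

We therefore treat the first few calls of each group separately. They are served unless the link has recently been congested, as seen on their own time scale. We shall show that the mistakes of this rule, summed over all time scales, are paid for by the congestion itself.

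Assume $30\delta^{1/5}<1$, since otherwise Theorem 8 is trivial. Put
$$m=\lfloor(48\delta)^{-1/5}\rfloor,\qquad \varepsilon=1/m,\qquad \mu=\varepsilon^4/48 .$$
Then $m\ge13$, $\varepsilon\le2.5\delta^{1/5}$ and $\delta\le\varepsilon\mu$. We follow the policy $G=(1-\varepsilon)F$, whose load is at most $1-\varepsilon$.

**Classes.** A call has **level** $k\in\mathbb Z$ if $2^k\le d_c<2^{k+1}$. For level $k$, cut the time axis into cells $[ih_k,(i+1)h_k)$, where $h_k=\varepsilon2^k$. A **class** $K$ consists of the calls of one level that have $t_c$ in a given *first cell* and $e_c$ in a given *last cell*. Its **core** is the interval between these two cells, and its **span** is the core together with the two cells.

Let $L_K$ be the length of the core. For a call $c$ in a class $K$ of level $k$,
$$L_K\le d_c\le L_K+2h_k,\qquad h_k\le\frac{L_K}{m-2}\le1.25\,\varepsilon L_K. \tag{2}$$
The indices of the first and last cells differ by at most $2m$. So a point lies in the spans of at most $(2m+1)(m+1)\le3\varepsilon^{-2}$ classes of each level.

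A call is a **pilot** if the calls of its class so far, including itself, have total bandwidth at most $\mu$. Otherwise it is **regular**. Let $Y_K(t)$ be the total amount that $G$ holds of the running calls of $K$. Let $Y_K$ be the total final amount of all calls of $K$ in $G$, and put $a_K=\min\{Y_K,\mu\}$.

**Buckets.** Level $k$ has a bucket of size $h_k$, initially empty. A nonempty bucket leaks at rate $1-\varepsilon$. To **pour** is to add the same quantity of water to all the buckets, continuously and without time passing. Water added to a full bucket is **spilled**.

A level is initially **on**. It turns **off** when its bucket becomes full, and on again when its bucket becomes empty. The state of any level can be computed from the list of past pourings. The algorithm is described in Figure 2.

> Upon the request of a call $c$ at time $t$, do:
>
> 1. Pass $c$ to $G$. Put $c$ in service if it is regular, or if it is a pilot whose level is on.
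> 2. For each class $K$, preempt regular calls of $K$, latest ending time first, until their bandwidth in service is at most
>
>    (a) $(Y_K(t)-\mu)^+$, if $t$ precedes the last cell of $K$;
>
>    (b) $Y_K(t)$, otherwise.
> 3. While the total bandwidth in service exceeds $1$, pour. Whenever a level turns off, preempt all its pilots.

Figure 2: Algorithm ROUND($F$). Preempting $c$ itself means rejecting it.

**Theorem 8** *Let $F$ be any fractional algorithm. On every sequence of calls of bandwidth at most $\delta$, the deterministic algorithm $\mathrm{ROUND}(F)$ respects the capacity and gains at least $1-30\delta^{1/5}$ times the throughput of $F$.*

**Proof:** After Step 2 the regular calls use at most $1-\varepsilon$. Enough pouring preempts every pilot, so Step 3 ends with the capacity respected.

By Lemma 9 below, the regular calls of $K$ gain at least $(Y_K-\mu-2\delta)^+L_K$. This is at least $(Y_K-a_K-2\varepsilon Y_K)L_K$, since either $Y_K\le\mu$ or $\delta\le\varepsilon Y_K$. By Lemma 11, the pilots gain at least $(1-6\varepsilon)\sum_Ka_KL_K$. The total is at least $(1-8\varepsilon)\sum_KY_KL_K$.

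By (2), the throughput of $G$ is at most $(1+2.5\varepsilon)\sum_KY_KL_K$. Finally,
$$\frac{(1-8\varepsilon)(1-\varepsilon)}{1+2.5\varepsilon}\ge1-12\varepsilon\ge1-30\delta^{1/5}. \qquad\square$$

**Lemma 9** *The completed regular calls of a class $K$ have total bandwidth at least $Y_K-\mu-2\delta$.*

**Proof:** Consider first the time before the last cell. Among the calls of $K$ that end by $e$, let $R(e)$ be the bandwidth of the regular ones in service, and let $G(e)$ be the total amount held by $G$. We claim that at every step
$$R(e)\ge G(e)-\mu-\delta\qquad\text{for all }e. \tag{3}$$
As long as only pilots have arrived, $G(e)\le\mu$. A regular arrival raises $R(e)$ at least as much as $G(e)$, and a decrease in $G$ does no harm. Suppose that a call $c$ is preempted at time $t$. For $e<e_c$, the value $R(e)$ is unchanged. For $e\ge e_c$, it is all the regular bandwidth of $K$ that remains, which exceeds $Y_K(t)-\mu-\delta$. This proves (3).

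If no regular call of $K$ is preempted in the last cell, (3) gives the lemma. Otherwise let $t$ be the time of the last such preemption. The preempted call ends after $t$ and has been in service since the first cell. So no regular call of $K$ ending by $t$ was preempted in the last cell. By (3), the completed ones among these fall short of the final amount that $G$ has of the calls of $K$ ending by $t$ by at most $\mu+\delta$. The regular calls that remain in service at $t$ all complete, and their bandwidth exceeds $Y_K(t)-\delta$. Adding the two bounds proves the lemma. □

Let $Q$ be the total quantity poured, and let $N_k$ be the number of times that level $k$ turns off. The next claim is what makes the loss independent of the number of levels.

**Claim 10** $\sum_kN_kh_k\le2Q$.

**Proof:** Let $S_k$ be the total spill of bucket $k$. The free room in a bucket grows at rate $1-\varepsilon$ up to its size, and falls with pouring down to $0$. So bucket $k-1$ never has more room than bucket $k$. Whenever bucket $k$ spills, bucket $k-1$ spills the same quantity.

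Now consider a moment at which level $k$ turns off, and the stretch since its bucket was last empty. In this stretch bucket $k$ spills nothing and leaks at the full rate. So the quantity poured is $h_k$ plus $1-\varepsilon$ times the elapsed time. Bucket $k-1$ must spill at least $h_k-h_{k-1}=h_k/2$ of it. The stretches are disjoint, and hence
$$S_{k-1}\ge S_k+N_kh_k/2 .$$
Sum over any finite range of levels and use $0\le S_k\le Q$. □

**Lemma 11** *The completed pilots have throughput at least $(1-6\varepsilon)\sum_Ka_KL_K$.*

**Proof:** Regard water as a price per unit of bandwidth. Let $q_c$ be the quantity poured while the pilot $c$ is in service, and let $q_K$ be the quantity poured during the core of $K$.

During the core of $K$ all its calls are running, so $Y_K(t)\ge Y_K$. By Step 2(a), its regular calls then use at most $Y_K(t)-a_K$. We pour only while the bandwidth in service exceeds $1$, and $\sum_KY_K(t)\le1-\varepsilon$. So while we pour at time $t$, the pilots use more than $\varepsilon$ plus the sum of $a_K$ over the classes whose core contains $t$. Thus
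$$\sum_{c\text{ pilot}}b_cq_c\ \ge\ \varepsilon Q+\sum_Ka_Kq_K. \tag{4}$$

Consider a stretch of duration $d$. If level $k$ is on throughout, its bucket does not spill, so at most $(1-\varepsilon)d+h_k$ is poured. If it is off throughout, its bucket is never empty, so at least $(1-\varepsilon)d-h_k$ is poured. A pilot is in service only while its level is on, so $q_c\le(1-\varepsilon)d_c+h_k\le d_c$.

Let $\pi_K$ be the throughput of the completed pilots of $K$, minus the sum of $b_cq_c$ over all its pilots. We compare $\pi_K$ with
$$T_K=a_K\big((1-6\varepsilon)L_K-q_K\big).$$
Let $k$ be the level of $K$.

Case 1: The level is on throughout the span. Then all pilots of $K$ complete. Their bandwidth is at least $(1-\varepsilon)a_K$, because either it exceeds $\mu-\delta$ or they are all of $K$. At most $2h_k$ is poured in each of the first and last cells, so $q_c\le q_K+5\varepsilon L_K$ by (2). Using also $q_c\le d_c$, we get
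$$\pi_K\ge(1-\varepsilon)a_K\big((1-5\varepsilon)L_K-q_K\big)^+\ge T_K .$$

Case 2: The level is off throughout the span. Then $\pi_K=0$. Also $q_K\ge(1-\varepsilon)L_K-h_k$, so $T_K\le0$ by (2).

Case 3: The level switches during the span. Then $\pi_K\ge-\mu2^{k+1}$ and $T_K\le\mu2^{k+1}$. So $\pi_K\ge T_K-4\mu h_k/\varepsilon$.

Level $k$ switches at most $2N_k$ times, so at most $6\varepsilon^{-2}N_k$ of its classes are in Case 3. By Claim 10,
$$\sum_K\pi_K\ \ge\ \sum_KT_K-24\mu\varepsilon^{-3}\sum_kN_kh_k\ \ge\ \sum_KT_K-\varepsilon Q .$$
Adding (4) proves the lemma. □

## 5 Optimality of the rounding

We show that, for small $\delta$, almost nothing is lost by first designing a fractional algorithm. Let $\rho^*$ be the supremum of the competitive ratios of fractional algorithms. Let $\rho_{\rm det}(\delta)$ and $\rho_{\rm rand}(\delta)$ be the suprema for deterministic and randomized algorithms on calls of bandwidth at most $\delta$. All three refer to the model of Section 2, with no limit on computation.

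**Theorem 12** *For every $0<\delta\le1$,*
$$(1-30\delta^{1/5})\,\rho^*\le\rho_{\rm det}(\delta)\le\rho_{\rm rand}(\delta)\le\rho^* .$$

**Proof:** The first inequality follows from Theorem 8, and the second is immediate. For the third, take a randomized algorithm for bandwidths at most $\delta$. Split each arriving call into equal calls of bandwidth at most $\delta$ on the same interval, and pass these to the algorithm. Hold the expected bandwidth of the pieces that it has accepted and not preempted. This is a fractional algorithm, and its throughput is the expected throughput on the split sequence. Splitting does not decrease $\mathrm{OPT}$. □

**Corollary 13** *There is a randomized $(\frac12+1.09\cdot10^{-8})$-competitive algorithm for preemptive interval scheduling on one machine, where intervals arrive in order of starting time and weight equals length.*

**Proof:** Give each interval bandwidth $1$ and run EE. Represent the amounts of the running calls by disjoint subsets of $[0,1)$. Shrink a set when its amount decreases, and take the set of a new call from the free part. Choose one uniformly random point of $[0,1)$ in advance, and serve the call whose set contains it. Each call completes with probability equal to its final amount. □

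This conversion applies to every fractional algorithm. Epstein and Levin [EL10] proved that no randomized algorithm for this one-machine problem has ratio above $1/(1+\ln2)$. Hence the common limit of $\rho_{\rm det}(\delta)$ and $\rho_{\rm rand}(\delta)$ as $\delta\to0$ satisfies
$$\tfrac12+1.09\cdot10^{-8}\ \le\ \rho^*\ \le\ \frac1{1+\ln2}.$$
Its exact value remains open.
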